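# A Counting Proof of the LP Guarantee for Federated Sample Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation of agents with different data distributions would like to meet every member's accuracy target at the least total sampling cost. Procaccia, Shao and Shapira (2026) showed that a linear program approximates this cost, both for finite hypothesis classes and for infinite classes of bounded VC dimension. We give a shorter proof whose only outside ingredient is the Sauer–Shelah lemma. It treats a small batch of data from all agents as a single draw and counts the ways of choosing one batch from each row of a table. This removes the sphere-packing theorem, the PAC sample bound, the conditional distributions and the case analysis over agents. We also make precise the two conventions the guarantee requires, on covers and on rounding. Finally, with a smaller multiplier, the same proof gives a ratio that is linear rather than quadratic in the VC dimension.

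## 1 Introduction

In federated learning, several agents train one model on their combined data, and each judges the result on its own distribution. One agent's examples may be valuable to a second agent and useless to a third, and some agents collect examples more cheaply than others. A planner who wants to satisfy everyone must therefore decide whose data to buy.

Procaccia, Shao and Shapira (2026), henceforth PSS, formalize this problem and approximate it by a linear program (LP), on which they then build a payment mechanism. Their approximation guarantee (PSS, Theorem 3) has a short proof when the hypothesis class is finite.

Infinite classes take much more work (PSS, Appendix D.2). The argument builds a cover from the sphere-packing theorem of Haussler (1995) and replaces the target by a member of the cover. For each pair in the cover, it separates the agents by disagreement mass, bounds the effect of discarding the light ones, and conditions a mixture of the others on the disagreement region. It then applies the PAC sample bound inside each ball of the cover and sums the failure probabilities.

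This leads to our question: *can the infinite case be proved without taking the pooled sample apart?*

**Our Results.** Section 2 recalls the model. Section 3 states the guarantee (Theorem 1) with the LP, cover radius, confidence parameters, multiplier and ratios of PSS. Their statement leaves open which covers are allowed and how rounding is charged. We specify both, and Appendix B shows that the statement is false for arbitrary covers, and false if the cost of rounding up is included. The complete proof is Appendix A. Its main step (Lemma 2) is a counting argument that applies to any random set of bounded size, so the heterogeneity of the agents needs no attention. Section 4 reads an improved ratio off the same proof.

**Related Work.** Collaborative PAC learning originates with Blum et al. (2017). Blum et al. (2021) and Karimireddy et al. (2022) study agents who choose their own contributions, and Harding et al. (2026) study data collection from biased sources under a budget. The closest work is PSS, whose proof of Theorem 1 is the only earlier one we know. We keep their argument for finite classes. We also borrow two of their observations: an optimal allocation has bounded size, and a small sample rarely distinguishes a hypothesis from its representative in a fine cover.

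Our counting lemma is a variant of the ghost-sample method of Vapnik and Chervonenkis (1971), Haussler and Welzl (1987) and Blumer et al. (1989). Ghost samples larger than the real sample appear in Komlós et al. (1992) and Shawe-Taylor et al. (1993). Comparing an expected count with a worst-case count is in the spirit of Clarkson and Shor (1989), and here it takes the place of the usual concentration step. That grouping points into bags costs only logarithmic factors in the bag size is known from multi-instance learning (Sabato and Tishby, 2012). Our bound on the size of the cover is the elementary argument of Dudley (1978).

## 2 Model

### 2.1 Agents and Samples

**Agents.** There are $k$ agents. Agent $i$ has a distribution $\mathcal D_i$ on a domain $\mathcal X$ and pays $c_i>0$ per example. The hypothesis class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has finite VC dimension $d$. We fix $\varepsilon,\delta\in(0,1)$ and write
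$$\kappa=\frac{c_{\max}\,k}{c_{\min}\,\varepsilon}\ \ge k .$$
Logarithms are natural and vectors are rounded coordinatewise. As usual in VC theory, the events we consider are assumed measurable.

**Samples.** For $\mathbf m\in\mathbb N^k$, an *$\mathbf m$-sample* consists of $m_i$ points from each $\mathcal D_i$, all independent. An unknown target $h^\star\in\mathcal H$ labels them. Empirical risk minimization may then return any $h\in\mathcal H$ that agrees with $h^\star$ on the sample.

### 2.2 Accuracy and Cost

**The planner's problem.** The vector $\mathbf m$ is *feasible* if, for every target $h^\star$ and every agent $i$, with probability at least $1-\delta$ all consistent hypotheses have error at most $\varepsilon$ on $\mathcal D_i$. Increasing $\mathbf m$ preserves feasibility. The benchmark is
$$\mathrm{OPT}=\min\{\mathbf c^\top\mathbf m:\ \mathbf m\in\mathbb N^k\text{ is feasible}\}.$$

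**Bad pairs.** Let $\mathrm{DIS}(h,h')$ be the set on which $h$ and $h'$ differ, and define the pseudometric
$$\operatorname{dist}(h,h')=\max_i\mathcal D_i(\mathrm{DIS}(h,h')).$$
A pair is *bad* if its distance exceeds $\varepsilon$. A sample *separates* the pair if it meets $\mathrm{DIS}(h,h')$. To prove feasibility, it suffices to show that for each $h^\star$, with probability at least $1-\delta$ the sample separates all bad pairs $(h^\star,h)$. This satisfies all agents simultaneously, so our results also hold if feasibility is defined in that stronger way.

## 3 Allocation via Linear Programming

### 3.1 The Program

For a finite $\mathcal G\subseteq\mathcal H$ and $0<\eta\le\delta$, put
$$\lambda=\log(|\mathcal G|/\eta),\qquad w_i(g,g')=-\log\bigl(1-\mathcal D_i(\mathrm{DIS}(g,g'))\bigr).$$
The program $\mathrm{LP}(\mathcal G,\varepsilon,\eta)$ of PSS is
$$\min_{\mathbf x\ge0}\ \mathbf c^\top\mathbf x\qquad\text{s.t.}\qquad \mathbf w(g,g')^\top\mathbf x\ge\lambda\quad\text{for every bad pair }(g,g')\text{ in }\mathcal G .$$
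We replace any infinite coefficient by $\lambda+1$, which leaves the integer solutions unchanged. By independence,
$$\Pr[\text{an $\mathbf m$-sample does not separate }g,g']\le e^{-\mathbf w(g,g')^\top\mathbf m},\tag{1}$$
with equality whenever $\mathbf w(g,g')^\top\mathbf m\le\lambda$.

**Covers.** A finite $\bar{\mathcal H}\subseteq\mathcal H$ is a *$\gamma$-cover* if every hypothesis is within distance $\gamma$ of one of its members. A cover can lose the pairs whose distance is barely above $\varepsilon$, and the LP then loses their constraints. We call a $\gamma$-cover *faithful* if every bad pair $(h,h')$ in $\mathcal H$ has a *proxy*, meaning a bad pair $(g,g')$ in $\bar{\mathcal H}$ with $\operatorname{dist}(h,g)\le2\gamma$ and $\operatorname{dist}(h',g')\le2\gamma$.

**Rounding.** PSS write the program with integer variables, bound the cost of its fractional optimum, and round that optimum up. We treat both the fractional and the integer optimum.

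### 3.2 The Approximation Guarantee

The idea for infinite classes is to scale the LP solution down until its right-hand side is a constant. A sample of that size, which we call a batch, is small enough that it rarely distinguishes a bad pair from its proxy. It therefore separates any one bad pair of the full class with probability at least $20/21$. Counting then shows that a few independent batches separate the target from all of its bad partners at once.

**Theorem 1 (Approximation via Linear Programming; PSS, Theorem 3).**

**(a)** *Let $\mathcal H$ be finite and let $\mathbf x$ be optimal for $\mathrm{LP}(\mathcal H,\varepsilon,\delta)$. Then $\lceil\mathbf x\rceil$ is feasible and*
$$\mathbf c^\top\mathbf x\le\frac{\log(1/\delta)+\log|\mathcal H|}{\log(1/\delta)}\cdot\mathrm{OPT}.$$

**(b)** *Let $\mathcal H$ be infinite and let*
$$\gamma=\frac{c_{\min}\,\varepsilon\,\delta}{1000\,c_{\max}\,k\,(d+\log(1/\delta))}.$$
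*There is a faithful $\gamma$-cover with $\gamma^{-d}\le|\bar{\mathcal H}|\le3(8k/\gamma)^{4d}$. Given any such cover, put*
$$\delta'=\frac{\delta}{8(d+\log(2|\bar{\mathcal H}|/\delta))},\qquad\delta''=\frac{\delta}{4|\bar{\mathcal H}|},\qquad\tau=d+\log(1/\delta''),$$
*and let $\mathbf x$ be optimal for $\mathrm{LP}(\bar{\mathcal H},\varepsilon,\delta')$. Then $\tau\lceil\mathbf x\rceil$ is feasible, even with $\tau$ rounded down, and*
$$\mathbf c^\top(\tau\mathbf x)\le O\!\left(\frac{d^2\log^2\bigl(2c_{\max}kd/(c_{\min}\varepsilon\delta)\bigr)}{\log(1/\delta)}\right)\cdot\mathrm{OPT}.$$

*Both parts also hold when $\mathbf x$ is an optimal integer solution, with the ratio in (a) rounded up to an integer.*

## 4 Discussion

**A smaller multiplier.** The proof uses only a fraction of the samples that part (b) prescribes. By inequality (4) below, $t_0\lceil4\mathbf x/\lambda\rceil$ is already feasible for $t_0=\lceil d\log(147\kappa)+\log(1/\delta)\rceil$. By Lemma 1, its cost before rounding is
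$$\frac{4t_0}{\lambda}\,\mathbf c^\top\mathbf x=O\!\left(1+\frac{d\log(2\kappa)}{\log(1/\delta)}\right)\cdot\mathrm{OPT}.$$
This is the ratio of part (a) for a class of $(2\kappa)^d$ hypotheses, up to a constant.

**The size of the cover.** PSS state their covering lemma with size $(41k/\gamma)^d$, which exceeds $\gamma^{-d}$. We use this lower bound only to obtain the multiplier $\tau$ with leading constant one, whereas their argument calls for $O(\tau)$ repetitions. Appendix B.3 shows that a multiplier of at most $10\tau$ works for faithful covers of any size.

## A Proof of the Approximation Guarantee (Theorem 1)

**Lemma 1.** *Let $\mathbf x$ be a fractional or integer optimum of $\mathrm{LP}(\mathcal G,\varepsilon,\eta)$, and let $\rho=\lambda/\log(1/\delta)\ge1$. Then $\mathbf c^\top\mathbf x\le\rho\,\mathrm{OPT}$ in the fractional case and $\mathbf c^\top\mathbf x\le\lceil\rho\rceil\,\mathrm{OPT}$ in the integer case. In both cases $\|\mathbf x\|_1\le(\lambda+1)\kappa$.*

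*Proof.* Let $\mathbf m$ be feasible and let $(g,g')$ be bad. Taking $g$ as the target shows that an $\mathbf m$-sample fails to separate the pair with probability at most $\delta$. Either $\mathbf w(g,g')^\top\mathbf m>\lambda$ or (1) is an equality, and in both cases $\mathbf w(g,g')^\top\mathbf m\ge\log(1/\delta)$. Hence $\rho\mathbf m$ and $\lceil\rho\rceil\mathbf m$ satisfy all the constraints.

Every constraint has a coefficient of at least $\varepsilon$, so the vector with all entries $\lceil\lambda/\varepsilon\rceil$ satisfies them too. Comparing costs gives $c_{\min}\|\mathbf x\|_1\le c_{\max}k(\lambda+1)/\varepsilon$. ∎

**Proof for finite $\mathcal H$.** Lemma 1 gives the cost. By (1), an $\lceil\mathbf x\rceil$-sample fails to separate a given bad pair $(h^\star,h)$ with probability at most $\delta/|\mathcal H|$. A union bound over $h$ gives feasibility. ∎

For infinite classes we use the lemma of Sauer (1972) and Shelah (1972): on $s$ points, $\mathcal H$ induces at most $\sum_{j\le d}\binom sj$ labelings. For every real $r\ge1$,
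$$\sum_{j\le d}\binom sj\le r^d\sum_{j}\binom sj r^{-j}\le r^de^{s/r}.\tag{2}$$

**Lemma 2 (Counting).** *Let $B$ be a random set of at most $M$ points, where $M\ge1$. Let $h^\star\in\mathcal H$ and $\mathcal F\subseteq\mathcal H$, and suppose each $h\in\mathcal F$ agrees with $h^\star$ on $B$ with probability at most $1/21$. Let $q$ be the probability that some $h\in\mathcal F$ agrees with $h^\star$ on all of $t$ independent copies of $B$. Then $q\le(21M)^de^{-t}$.*

*Proof.* Fill a table of $t$ rows and $21$ columns with independent copies of $B$. A *selection* picks one entry from each row. Call a selection *exact* if some $h\in\mathcal H$ agrees with $h^\star$ on every selected entry and differs from $h^\star$ somewhere in every other entry. The labels that such an $h$ gives to the table determine the selection. So by (2) with $r=21M$, there are never more than $(21M)^de^t$ exact selections.

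Now fix one of the $21^t$ selections and reveal its entries. With probability $q$, some $h\in\mathcal F$ agrees with $h^\star$ on all of them. Fix such an $h$. The other $20t$ entries are independent of those revealed, so $h$ differs from $h^\star$ in each of them with probability at least $(20/21)^{20t}\ge e^{-t}$. Taking the expected number of exact selections,
$$21^t\,q\,e^{-t}\le(21M)^de^t .$$
The claim follows because $21>e^3$. ∎

**Lemma 3 (Cover).** *If $\mathcal H$ is infinite and $0<\gamma<1$, there is a faithful $\gamma$-cover with $\gamma^{-d}\le|\bar{\mathcal H}|\le3(8k/\gamma)^{4d}$.*

*Proof.* Suppose $N\ge2$ hypotheses have pairwise distances above $\gamma$. Draw $s=\lceil2\gamma^{-1}\log N\rceil\le4\gamma^{-1}\log N$ points from each agent. The expected number of unseparated pairs is at most $\binom N2e^{-\gamma s}<1$, so some outcome separates them all. Then (2) with $r=8k/\gamma$ gives $N\le r^de^{ks/r}\le r^d\sqrt N$, that is, $N\le(8k/\gamma)^{2d}$.

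A maximal family with pairwise distances above $\gamma$ is therefore a $\gamma$-cover of some size $N\le(8k/\gamma)^{2d}$. Assigning each hypothesis to a nearest member splits $\mathcal H$ into $N$ cells of diameter at most $2\gamma$. For all cells $C,C'$ such that $C\times C'$ contains a bad pair, add one such pair to the cover. The result is faithful and has at most $N+2N^2\le3N^2$ members. If it has fewer than $\lceil\gamma^{-d}\rceil$, add arbitrary hypotheses to reach that number. ∎

**Proof for infinite $\mathcal H$.** Lemma 3 supplies the cover. Since $\mathcal H$ is infinite, $d\ge1$. Hence $\gamma\le1/(1000\kappa)$ and $\lambda=\log(|\bar{\mathcal H}|/\delta')\ge\log8>2$.

*One batch.* Let $\mathbf b=\lceil4\mathbf x/\lambda\rceil$ and let $B$ be a $\mathbf b$-sample. By Lemma 1,
$$\|\mathbf b\|_1\le\frac{4(\lambda+1)\kappa}{\lambda}+k\le7\kappa .$$
Take a bad pair $(h^\star,h)$ with proxy $(g,g')$. If $B$ meets $\mathrm{DIS}(g,g')$ and avoids $\mathrm{DIS}(h^\star,g)\cup\mathrm{DIS}(h,g')$, then it separates $h^\star$ from $h$. By (1), $B$ misses the first set with probability at most $e^{-4}$. Each point falls in the second set with probability at most $4\gamma$. So this sufficient condition fails with probability at most
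$$e^{-4}+28\gamma\kappa\le e^{-4}+0.028<\tfrac1{21}.\tag{3}$$

*Many batches.* A $t\mathbf b$-sample consists of $t$ independent copies of $B$. For every $h^\star$, Lemma 2 with $M=7\kappa$ gives
$$\Pr[\text{a $t\mathbf b$-sample leaves some bad pair $(h^\star,h)$ unseparated}]\le(147\kappa)^de^{-t}.\tag{4}$$
Take $t=\lfloor\tau\rfloor\ge\log(|\bar{\mathcal H}|/\delta)$. Since $(147\kappa)^d\le\gamma^{-d}\le|\bar{\mathcal H}|$, the right side is at most $\delta$, so $t\mathbf b$ is feasible. Moreover $|\bar{\mathcal H}|\ge1000$ gives $\lambda>4$. Thus $\mathbf b\le\lceil\mathbf x\rceil$, and $\lfloor\tau\rfloor\lceil\mathbf x\rceil$ is feasible.

*Cost.* We have $\lambda\le\log(1/\delta'')+\log(2\tau)\le2\tau$. In either case of Lemma 1, it follows that
$$\mathbf c^\top(\tau\mathbf x)\le2\tau\rho\,\mathrm{OPT}\le\frac{4\tau^2}{\log(1/\delta)}\,\mathrm{OPT}.$$
Finally, $k\le\kappa$ and $d+\log(1/\delta)\le d/\delta$ give $8k/\gamma\le8000\,d\kappa^2/\delta^2$. The upper bound on $|\bar{\mathcal H}|$ then yields $\tau=O(d\log(2d\kappa/\delta))$, which proves the stated ratio. ∎

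## B Details on Covers and Rounding

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 Arbitrary Covers Do Not Suffice

Take one agent, the uniform distribution on $[0,1]$, $\varepsilon=1/2$, and
$$\mathcal H=\{\mathbf 1_{[0,s]}:0\le s\le(1+\gamma)/2\}.$$
Restrict $s$ to any finite grid in $[0,(1-\gamma)/2]$ that has mesh at most $\gamma$ and includes both endpoints. This is a $\gamma$-cover with no bad pair, so the LP returns $0$. But $\mathcal H$ has a bad pair, so no multiple of this output is feasible.

### B.2 The Ratios Cannot Include Rounding

**Rounding a fractional optimum.** Take unit costs, $\varepsilon=1/3$, $\delta=1/2$ and $\mathcal X=\{z,z',1,\dots,k\}$. Let $\mathcal D_i$ put mass $1/2$ on $z$ and mass $1/4$ on each of $z'$ and $i$. Let $\mathcal H$ consist of $h_0=0$ and $h_j=\mathbf 1_{\{z,j\}}$ for $1\le j\le k$.

The bad pairs are the pairs $(h_0,h_j)$. The point $z$ separates them all, so $\mathrm{OPT}=1$. The constraints are $(\|\mathbf x\|_1+x_j)\log2\ge\lambda$ for all $j$. Summing them shows that the unique optimum has equal positive coordinates. Rounding it up costs at least $k$, while the ratio in (a) is $O(\log k)$.

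Now add the indicators of infinitely many new points of mass zero. Then $d\le2$, and every $\gamma$-cover yields constraints of the same form. Rounding up again costs at least $k$, while the ratio in (b) is $O(\log^2k)$.

**The integer optimum.** Take one agent of unit cost, two hypotheses at distance $3/4$, $\varepsilon=1/2$ and $\delta=1/4$. Then $\mathrm{OPT}=1$ and the ratio in (a) is $3/2$, but the integer optimum of the program is $2$. So the ceiling in the last sentence of Theorem 1 is needed.

### B.3 Small Covers

**Proposition 1.** *In Theorem 1(b), drop the requirement $|\bar{\mathcal H}|\ge\gamma^{-d}$. Then $2\lceil4\tau\rceil\lceil\mathbf x\rceil$ is feasible. This multiplier is at most $10\tau$, so the ratio keeps its order.*

*Proof.* Neither (3) nor the cost bound used that requirement, and $\lambda>2$ gives $\mathbf b\le2\lceil\mathbf x\rceil$. Fix $h^\star$ and a bad pair $(g,g')$ of the cover. Let $\mathcal F$ be the set of $h$ for which $(h^\star,h)$ is bad and has this pair as a proxy.

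Let $B'$ consist of the first point of $B$ in $\mathrm{DIS}(g,g')$, or be empty if there is none. For $h\in\mathcal F$, the sufficient condition preceding (3) implies that $B'$ separates $h^\star$ from $h$. So Lemma 2 applies to $B'$ with $M=1$. Summing over $(g,g')$, a $t\mathbf b$-sample leaves some bad pair $(h^\star,h)$ unseparated with probability at most $|\bar{\mathcal H}|^2\,21^de^{-t}$. For $t=\lceil4\tau\rceil$ this is at most $\delta$. ∎
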